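# The exact trade-off between tail accuracy and sample degeneracy in weighted approximate Bayesian computation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted versions of Approximate Bayesian Computation reduce sample degeneracy by keeping simulations that rejection would discard. This inflates the approximate likelihood of poor parameter proposals. We determine how small the inflation can be made as the number $m$ of simulated observations grows. We assume i.i.d. data with full support, a fixed convex acceptance region, and weights that use at most $m$ draws and have mean at least the acceptance probability. If the relative second moment of the weight is at most $e^{m\delta}$ under every law, the best decay exponent of the likelihood is the value of a shortest path problem for the Rényi divergence of order two. On any compact metric sample space, one sequence of kernels attains this value at all laws simultaneously. The value equals Sanov's exponent $I$ only where $I\le\delta$, and grows like $(\delta/2)\log_2 I$. On finite alphabets, a constant bound $\rho>1$ allows a log-likelihood decay of $\sqrt{m\log\rho}$ times the Fisher–Rao distance from the acceptance region, and asymptotically no more. Finally, the Sanov kernel of Viscardi, Boreale and Corradi retains at most a fraction $1-1/e$ of $I$, and this constant is sharp. Its exponent cannot be raised at any law without raising its degeneracy exponent at some law.

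**Keywords** ABC · Large deviation theory · Sample degeneracy · ESS · Rényi divergence · Lower bounds

## 1 Introduction

Approximate Bayesian Computation (ABC) replaces the evaluation of a likelihood by a comparison between observed and simulated data. Its rejection version, R-ABC, keeps a parameter proposal when the empirical distribution of $m$ simulated observations falls in an acceptance region. For a poor proposal, Sanov's theorem says that this has probability about $e^{-mI}$, where $I$ is the Kullback–Leibler divergence of the region from the simulator's law. The tails of the posterior are therefore represented by very few samples.

Viscardi et al. (2021) proposed a remedy for finite alphabets, called LDW-ABC. It estimates $I$ from the simulated data and uses the resulting Sanov approximation as a weight. They proved that the estimate of $I$ is consistent and that the adjustment to the R-ABC likelihood is exponentially small, and they observed a gain in Effective Sample Size (ESS). Their Remark 3 describes qualitatively a trade-off between the adjustment and the ESS.

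We ask how far this approach can be taken. Among all weights with a prescribed ESS guarantee, which has the smallest approximate likelihood in the tails? We consider weights that use at most $m$ i.i.d. draws and make a nonnegative adjustment. The guarantee must hold under every law, because the simulator is a black box. For a fixed convex acceptance region, laws of full support and $m\to\infty$, we obtain three answers.

1. If simulation noise may reduce the ESS by a factor $e^{m\delta}$, the best likelihood exponent is an explicit shortest path value $V_\delta$ (Theorem 1). The result holds on compact metric spaces, so it includes continuous data. The Sanov exponent can be preserved exactly at those proposals where rejection already meets the guarantee at the exponential scale.
2. On a finite alphabet, if the permitted factor is a constant $\rho>1$, exponential decay is impossible. The best log-likelihood decay has order $\sqrt{m\log\rho}$, and we find its sharp constant (Theorem 2).
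3. LDW-ABC loses at least a fraction $1/e$ of the Sanov exponent at every poor proposal. Yet no weight improves its exponent anywhere while being at most as degenerate everywhere (Theorem 3).

**Related work** The closest earlier result is Proposition 1 of Viscardi et al. (2021). For one kernel, it bounds the adjustment from above with an unspecified exponent between $0$ and $I$. We identify that exponent and prove lower bounds for all weights in the class above. Miller and Dunson (2019) also use Sanov's theorem to approximate a coarsened likelihood, for models whose likelihood can be evaluated.

Other trade-offs in ABC concern particular schemes. Barber et al. (2015) balance bias against cost through the tolerance, and Bornn et al. (2017) study averages over several pseudo-datasets. Lee et al. (2019) show that the U-statistic estimator of the $n$-th power of an expectation needs order $n^2$ draws to have bounded relative variance. The square root in Theorem 2 is the same phenomenon. Our bound assumes neither unbiasedness nor a particular estimator, and its constant is attained. Jovanovski et al. (2026) use the Rényi divergence of order two to bound ABC acceptance probabilities through exponential tilting.

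Several of our tools have earlier sources. The one-step inequality (4) below is the argument of Chapman and Robbins (1951). Atar et al. (2015) develop it for large deviation functionals, including functionals of the empirical measure. Chains with small Rényi steps appear in simulated annealing (Štefankovič et al. 2009), and Fisher–Rao geodesics in path sampling (Gelman and Meng 1998). Building a majorant from discounted iterates of an operator is an idea of Rubio de Francia (1984). Our main new observation is that each step of the lower bound can be realized by a kernel, through half-sampling. To our knowledge, the resulting optimal trade-off was not known.

**Structure of the paper** Section 2 sets up weights and degeneracy. Section 3 gives the lower bounds and the kernels that attain them. Section 4 treats LDW-ABC. Section 5 has two examples, and Section 6 discusses the scope of the results. Proofs are in Appendix A.

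## 2 Background on weighted ABC

Let $\mathcal X$ be a compact metric space, for instance a finite alphabet. Let $\mathcal M$ be the set of probability laws on $\mathcal X$, and $\mathcal M_+$ the set of those with full support. With the weak topology, $\mathcal M$ is compact and is metrized by the Wasserstein distance $d_W$ of order one.

Given a parameter $\theta$, the simulator returns i.i.d. draws $Y_1,Y_2,\dots$ from a law $P=P_\theta$. We write $T_m$ for the *type*, or empirical distribution, of the first $m$ draws. Logarithms are natural unless a base is shown. The Kullback–Leibler divergence and the Rényi divergence of order two are

$$D(Q\|P)=\int\log\frac{dQ}{dP}\,dQ,\qquad D_2(Q\|P)=\log\int\Big(\frac{dQ}{dP}\Big)^2dP .$$

Both are infinite unless $Q\ll P$.

**Definition 1 (Acceptance region)** An acceptance region is a set $\mathcal B=\{Q:\phi(Q)\le\epsilon\}$, where $\phi:\mathcal M\to\mathbb R$ is convex and continuous and $\epsilon>\min\phi$. Its *Sanov exponent* is $I(P)=\min_{Q\in\mathcal B}D(Q\|P)$.

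On a finite alphabet this includes the region $\mathcal B_\epsilon=\{Q:D(Q\|T_{\boldsymbol x^n})\le\epsilon\}$ of Viscardi et al. (2021), where $\epsilon>0$ and the observed type $T_{\boldsymbol x^n}$ has full support. It also includes balls for $d_W$ (Bernton et al. 2019) and for the maximum mean discrepancy with a continuous kernel (Park et al. 2016). The region stays fixed as $m$ grows.

The R-ABC likelihood is $\mathcal L^R_m(P)=\Pr_P(T_m\in\mathcal B)$. Sanov's theorem gives

$$\lim_{m\to\infty}-\frac1m\log\mathcal L_m^R(P)=I(P)<\infty\qquad(P\in\mathcal M_+).\tag{1}$$

A proposal is *poor* when $I(P_\theta)>0$.

### 2.1 Weights and sample degeneracy

**Definition 2 (Weights)** A *weight of length $m$* is a nonnegative measurable function $W$ of $Y_1,\dots,Y_m$ and of independent auxiliary randomness, with finite second moment under every law. Its approximate likelihood and relative second moment are

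$$\mathcal L_W(P)=E_PW,\qquad \rho_W(P)=\frac{E_PW^2}{(E_PW)^2},$$

with $0/0=1$. The weight is *covering* if $\mathcal L_W\ge\mathcal L_m^R$ on $\mathcal M$. It is *$\rho$-stable* if $\rho_W\le\rho$ on $\mathcal M$.

Covering means that the adjustment $\mathcal L_W-\mathcal L_m^R$ is nonnegative. It holds for every *kernel* weight $W=K(T_m)$ with $K\ge0$ and $K=1$ on $\mathcal B$. Some such normalization is needed, since multiplying $W$ by a constant changes neither the posterior nor $\rho_W$. Definition 2 also allows resampling, recombination of draws, and early stopping as in Prangle (2016).

**Remark 1 (Stability and ESS)** Draw $S$ proposals from a density $q$ and give them the weights $\omega_s=W_s\,\pi(\theta^{(s)})/q(\theta^{(s)})$, where $\pi$ is the prior. The target is proportional to $\pi(\theta)\mathcal L_W(P_\theta)$. When the integrals below are finite and positive, the law of large numbers gives

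$$\frac{\widehat{\mathrm{ESS}}}{S}=\frac{(\sum_s\omega_s)^2}{S\sum_s\omega_s^2}\ \longrightarrow\ \frac{\big(\int\mathcal L_W(P_\theta)\,\pi(\theta)\,d\theta\big)^2}{\int\rho_W(P_\theta)\,\mathcal L_W(P_\theta)^2\,\pi(\theta)^2/q(\theta)\,d\theta}.\tag{2}$$

A sampler able to evaluate $\mathcal L_W$ exactly has the same limit with $\rho_W$ replaced by $1$. Thus $W$ is $\rho$-stable exactly when simulation noise costs at most a factor $\rho$ in (2) for every model and prior. For necessity, take $P_\theta=P$ for all $\theta$. Stability gives the same guarantee within any tail region of the parameter space.

For a covering sequence $W=(W_m)$, with $W_m$ of length $m$, define the *likelihood exponent* and the *degeneracy exponent* on $\mathcal M_+$ by

$$J_W(P)=\limsup_{m\to\infty}-\frac1m\log\mathcal L_{W_m}(P),\qquad\Delta_W(P)=\limsup_{m\to\infty}\frac1m\log\rho_{W_m}(P).\tag{3}$$

By (1), $J_W\le I$. Rejection has $J_W=\Delta_W=I$. One would like to keep $J_W$ near $I$ while making $\Delta_W$ small.

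## 3 The limits of weighting

### 3.1 A lower bound via Rényi divergence

If $D_2(P'\|P)<\infty$, the Cauchy–Schwarz inequality gives, for every weight of length $m$,

$$\mathcal L_W(P')=E_P\Big[W\prod_{i=1}^m\frac{dP'}{dP}(Y_i)\Big]\le\mathcal L_W(P)\,\sqrt{\rho_W(P)}\;e^{mD_2(P'\|P)/2}.\tag{4}$$

For $P,P'\in\mathcal M_+$, it follows that

$$J_W(P)\le J_W(P')+\tfrac12\Delta_W(P)+\tfrac12D_2(P'\|P)\tag{5}$$

whenever the last two terms are finite. We can apply (5) along a chain of laws and use $J_W\le I$ at its far end.

**Definition 3 (Shortest path exponent)** For $\delta>0$, let

$$V_\delta(P)=\inf\Big\{I(P_0)+\frac12\sum_{i=1}^N\big[\delta+D_2(P_{i-1}\|P_i)\big]\Big\},\tag{6}$$

where the infimum is over $N\ge0$ and $P_0,\dots,P_N\in\mathcal M$ with $P_N=P$.

With the operator $\Gamma F(P)=\inf_{P'}\{F(P')+\frac12D_2(P'\|P)\}$, this reads $V_\delta=\inf_N\{N\delta/2+\Gamma^NI\}$.

### 3.2 The optimal kernel

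For continuous $g$, the kernel $e^{-mg(T_m)}$ has likelihood exponent

$$\Lambda g(P)=\inf_{Q\in\mathcal M}\{g(Q)+D(Q\|P)\}\tag{7}$$

and degeneracy exponent $2\Lambda g-\Lambda(2g)$; see Lemma A.1. We use the notation (7) for arbitrary $g:\mathcal M\to[0,\infty]$. Rejection corresponds to the function $\iota$ that is $0$ on $\mathcal B$ and $\infty$ elsewhere, and $\Lambda\iota=I$.

To attain (6), we need an operation on kernels that acts as $\Gamma$ on their exponents. Define the *half-sampling operator* by

$$\mathsf Hg(Q)=\inf\Big\{g(Q_1)+\tfrac12D(Q_1\|Q)+\tfrac12D(Q_2\|Q):\ Q_1,Q_2\in\mathcal M,\ Q_1+Q_2=2Q\Big\}.\tag{8}$$

Informally, this applies the kernel $e^{-mg}$ to a random half of the pseudo-dataset and averages over the choice of that half.

**Lemma 1 (Half-sampling)** *For every $g:\mathcal M\to[0,\infty]$,*

$$\Lambda\mathsf Hg=\tfrac12\Lambda(2g)=\Gamma\Lambda g.\tag{9}$$

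*Moreover $0\le\mathsf Hg\le g$. If $g$ is $c$-Lipschitz for $d_W$, then $\mathsf Hg$ is $2c$-Lipschitz.*

At the exponential scale, the first equality says that the mean of the new kernel is the square root of the second moment of the old one. The second says that this loses nothing compared with (4). We are thus led to

$$g_\delta=\inf_{N\ge0}\{N\delta/2+\mathsf H^N\iota\},\tag{10}$$

in which each term supplies enough mean to offset the second moment of the previous term. The kernels in the next theorem are regularized versions of $e^{-mg_\delta}$.

**Theorem 1 (The exact trade-off)** *Let $\mathcal X$ be a compact metric space, $\mathcal B$ an acceptance region and $\delta>0$.*

*(a) Every covering sequence with $\Delta_W\le\delta$ on $\mathcal M_+$ satisfies $J_W\le V_\delta$ on $\mathcal M_+$.*

*(b) There are continuous kernels $K_m:\mathcal M\to(0,1]$, equal to $1$ on $\mathcal B$, such that $K_m(T_m)$ is $e^{m\delta}$-stable for every $m$ and*

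$$\lim_{m\to\infty}-\frac1m\log E_PK_m(T_m)=V_\delta(P)\qquad\text{for every }P\in\mathcal M.$$

The lower bound needs only an asymptotic constraint at each law, while the construction meets the constraint uniformly and at every sample size. The same kernels are optimal at all proposals, and they never reject.

The optimum can be bounded in terms of $I$ alone, whatever the sample space and the region. Put

$$U_\delta(P)=\min_{N\ge0}\{N\delta/2+2^{-N}I(P)\}.$$

**Proposition 1 (The size of the optimum)** *Let $P\in\mathcal M_+$.*

*(a) $U_\delta(P)\le V_\delta(P)\le I(P)$, and $V_\delta(P)=I(P)$ if and only if $I(P)\le\delta$.*

*(b) If $I(P)\ge1$ and $N=\lceil\log_2I(P)\rceil$, then*

$$\frac\delta2\log_2\frac{2I(P)}{\delta}\le U_\delta(P)\le V_\delta(P)\le\frac\delta2N+2+\log(N+1).\tag{11}$$

For fixed $\delta$, therefore, $V_\delta=(\delta/2)\log_2I+O(\log\log I)$ as $I\to\infty$. Any finite bound on the degeneracy exponent reduces the Sanov exponent to its logarithm in the far tail.

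**Remark 2 (Accuracy at a single proposal)** For $N=1$, the proof of Theorem 1(a) uses the degeneracy constraint only at $P$. Since (9) gives $\Gamma I=I/2$, every covering sequence satisfies

$$\Delta_W(P)\ge2J_W(P)-I(P).$$

If it has the Sanov exponent at even one poor proposal, its degeneracy exponent there is at least that of rejection.

### 3.3 Subexponential degeneracy

In practice one would ask for a bound on $\rho_W$ that is constant or grows slowly. On a finite alphabet, let

$$d_F(Q,P)=2\arccos\sum_{r\in\mathcal X}\sqrt{Q(r)P(r)}$$

be the Fisher–Rao distance, and let $d_F(\mathcal B,P)$ be its minimum over $Q\in\mathcal B$.

**Theorem 2 (The square root law)** *Let $\mathcal X$ be finite. Let $\rho_m>1$ satisfy $(\log\rho_m)/m\to0$ and $m\log\rho_m\to\infty$.*

*(a) If each $W_m$ is a covering, $\rho_m$-stable weight of length $m$, then*

$$\limsup_{m\to\infty}\frac{-\log\mathcal L_{W_m}(P)}{\sqrt{m\log\rho_m}}\le d_F(\mathcal B,P)\qquad\text{for every }P\in\mathcal M_+.$$

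*(b) There are $\rho_m$-stable kernels $K_m:\mathcal M\to(0,1]$, equal to $1$ on $\mathcal B$, for which this ratio converges to $d_F(\mathcal B,P)$ uniformly in $P\in\mathcal M$.*

In particular, no covering sequence with constant or polynomial degeneracy has exponentially small tails.

## 4 The Sanov kernel

In this section $\mathcal X$ is finite and $\mathcal B=\mathcal B_\epsilon$. In our notation, the LDW-ABC weight is $e^{-mI(T_m)}$. Theorem 3 of Viscardi et al. (2021) states that $I(T_m)\to I(P)$ almost surely, which describes a typical weight. The target of the sampler depends on the mean weight. At a poor proposal, that mean is dominated by atypical pseudo-datasets.

**Theorem 3 (The position of LDW-ABC)** *For the LDW-ABC weight, the exponents (3) exist as limits on $\mathcal M_+$ and equal*

$$J^{LD}=\Lambda I,\qquad\Delta^{LD}=2\Lambda I-\Lambda(2I).\tag{12}$$

*The following statements hold on $\mathcal M_+$.*

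*(a) $J^{LD}\le(1-1/e)\,I$. No smaller constant works for all observed types, tolerances and laws, even on a binary alphabet.*

*(b) $\Delta^{LD}\le\log4$, and $J^{LD}\le1+\log I$ wherever $I\ge1$.*

*(c) Every covering sequence with $\Delta_W\le\Delta^{LD}$ everywhere has $J_W\le J^{LD}$ everywhere.*

At a poor proposal, (a) shows that the adjustment is exponentially larger than the R-ABC likelihood. Its exponent is therefore $J^{LD}(P)$. The method of types bounds it by $(m+1)^{|\mathcal X|}e^{-mJ^{LD}(P)}$ for all $m$. Hence $J^{LD}(P)$ is, in natural units, the best possible exponent in Proposition 1(b) of Viscardi et al. (2021).

**Remark 3 (What can be improved)** Part (c) rules out any gain if degeneracy is compared law by law. A gain is possible if only the worst case is compared. Suppose $\mathcal B\ne\mathcal M$, and put $\delta=\sup_{\mathcal M_+}\Delta^{LD}$. Then $\delta\le\log4$, and $\delta>0$ by (15) below. The kernels of Theorem 1 meet the same worst-case bound and have $V_\delta\ge J^{LD}$ on $\mathcal M_+$. On the set $\{0<I\le\delta\}$ they recover the full Sanov exponent, which exceeds that of LDW-ABC by a factor of at least $e/(e-1)$.

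## 5 Examples

### 5.1 Example 1: binary data

Identify a law on $\{0,1\}$ with its success probability. The region $\mathcal B_\epsilon$ is then an interval $[a,b]$.

We first show that the constant in Theorem 3(a) is sharp. Fix $p\in(0,1)$, and let the observed frequency and the tolerance tend to $0$. By Pinsker's inequality $b\to0$, so $I(p)\to-\log(1-p)$. Put $\kappa(x,y)=x\log(x/y)-x+y\ge0$. Then $D(q\|p)=\kappa(q,p)+\kappa(1-q,1-p)$. Compactness and lower semicontinuity give

$$\liminf J^{LD}(p)\ge\min_q\{-\log(1-q)+D(q\|p)\}\ge\min_q\{q+\kappa(q,p)\}=(1-1/e)\,p.$$

As $p\to0$, the resulting lower bound on $J^{LD}(p)/I(p)$ tends to $1-1/e$.

Next we show that the Sanov kernel can reverse the ranking of two proposals. Fix a region with $0<a<b<1$, and let $L=\log(1/p)\to\infty$. Uniformly in $q$, we have $D(q\|p)=qL+O(1)$. For $q\le a$, we have $I(q)=a\log(1/q)+O(1)$. Values $q>a$ cost at least $aL-O(1)$ in (7), and $a\log(1/q)+qL$ is smallest at $q=a/L$. Therefore

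$$I(p)=aL+O(1),\qquad J^{LD}(p)=a\log I(p)+O(1).$$

By symmetry, $J^{LD}(p')=(1-b)\log I(p')+O(1)$ as $p'\to1$.

Given any $c>1$, choose the region so that $ca<1-b$. Take $p$ near $0$ and $p'$ near $1$ with $I(p)=I(p')^c$. When these values are large enough, $I(p)>I(p')$ but $J^{LD}(p)<J^{LD}(p')$. In the misspecified model $\{p,p'\}$ with a uniform prior, the R-ABC posterior concentrates on $p'$ as $m\to\infty$. The LDW-ABC target concentrates on $p$.

### 5.2 Example 2: rejection on nested prefixes

The optimal kernel involves repeated minimizations. The following weight needs only the usual acceptance test.

---

**Algorithm 1** Prefix-weighted ABC

---

**for** $s=1,\dots,S$ **do**

1. Draw $\theta^{(s)}\sim q$ and simulate $Y_1,\dots,Y_m$ from $P_{\theta^{(s)}}$.
2. Find the least $N\ge0$ such that $\lfloor m2^{-N}\rfloor=0$ or $T_{\lfloor m2^{-N}\rfloor}\in\mathcal B$.
3. Set $W=e^{-mN\delta/2}$ and $\omega_s=W\,\pi(\theta^{(s)})/q(\theta^{(s)})$.

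**end for**

---

**Proposition 2 (Prefix weights)** *In the setting of Theorem 1, the weights $W$ of Algorithm 1 are strictly positive and covering. On $\mathcal M_+$ their exponents exist as limits, with $J_W=U_\delta$ and $\Delta_W\le\delta$.*

By Proposition 1, this weight has the full Sanov exponent wherever Theorem 1 permits it. In the far tail it is within $O(\log\log I)$ of the optimum. Since $U_\delta$ is a strictly increasing function of $I$, the reversal of Example 1 cannot occur.

## 6 Conclusions and future research

For covering weights based on $m$ i.i.d. draws, Theorems 1 and 2 determine the leading order of the smallest approximate likelihood compatible with a uniform ESS guarantee. LDW-ABC distorts the tails substantially, but at the exponential scale its distortion is the least possible for its degeneracy profile.

These results concern degeneracy at all proposals, including poor ones. They do not imply that the overall ESS is small in a well-specified model, where it can be dominated by good proposals. They also do not cover schemes that use an unbounded random number of draws, or that share simulations between proposals.

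Two questions remain open here: whether the kernels of Theorem 1 can be evaluated efficiently on large sample spaces, and what the corresponding optimum is for dependent data.

## A Proofs

We use the following standard facts; see Cover and Thomas (2006), Dembo and Zeitouni (1998) and van Erven and Harremoës (2014).

- **(F1)** $D$ and $D_2$ are jointly lower semicontinuous in the weak topology. $D$ and $e^{D_2}$ are jointly convex. Applying the same Markov kernel to both arguments does not increase $D$.
- **(F2)** $E_Q\log f\le D(Q\|P)+\log E_Pf$ for $f\ge0$, whenever the right side is finite.
- **(F3)** If $P'\ge cP$ with $c>0$, then $D(Q\|P')\le D(Q\|P)+\log(1/c)$. Hence $I(P')\le I(P)+\log(1/c)$.
- **(F4)** On an alphabet of size $k$ there are at most $(m+1)^k$ types with denominator $m$. Each such type $T$ satisfies $(m+1)^{-k}e^{-mD(T\|P)}\le\Pr_P(T_m=T)\le e^{-mD(T\|P)}$.
- **(F5)** (Sanov's theorem) For a closed set $E\subseteq\mathcal M$, all limit points of $-\frac1m\log\Pr_P(T_m\in E)$ lie between the infimum of $D(\cdot\|P)$ over $E$ and its infimum over the interior of $E$.

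To obtain (1), let $P\in\mathcal M_+$. Laws with bounded density with respect to $P$ are dense in $\mathcal M$, because conditioning $P$ on small balls approximates every point mass. So some $Q_0$ has $\phi(Q_0)<\epsilon$ and $D(Q_0\|P)<\infty$. For $Q\in\mathcal B$ and $0<t\le1$, the mixture $(1-t)Q+tQ_0$ is interior to $\mathcal B$. By convexity of $D$, the two infima in (F5) agree.

We also need a uniform version of the Laplace principle. It is of a standard kind, and we include the proof.

**Lemma A.1** *If $g:\mathcal M\to\mathbb R$ is continuous, then $-\frac1m\log E_Pe^{-mg(T_m)}\to\Lambda g(P)$ uniformly in $P\in\mathcal M$.*

**Proof** First suppose $|\mathcal X|=k<\infty$. By (F4), the left side is within $k\log(m+1)/m$ of the minimum of $g(T)+D(T\|P)$ over types $T$. This minimum is at least $\Lambda g(P)$.

Conversely, take $Q\ll P$. Round each coordinate of $Q$ down to a multiple of $1/m$, and give the remaining mass to a most probable symbol of $P$. The resulting type satisfies

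$$\|T-Q\|_1\le\frac{2k}m,\qquad\sum_rT(r)\log\frac1{P(r)}\le\sum_rQ(r)\log\frac1{P(r)}.$$

Both $g$ and the entropy are uniformly continuous. Hence $g(T)+D(T\|P)\le g(Q)+D(Q\|P)+o(1)$, uniformly in $P$ and $Q$. This proves the finite case.

In general, choose a measurable map $\psi$ from $\mathcal X$ to a finite subset that moves each point by at most $\eta$. Write $\psi Q$ for the image law, so that $d_W(Q,\psi Q)\le\eta$. Replacing $g(Q)$ by $g(\psi Q)$ changes both sides of the claim by at most the modulus of continuity of $g$ at $\eta$. The modified claim is the finite case for $\psi P$, because

$$\inf\{D(Q\|P):\psi Q=Q'\}=D(Q'\|\psi P).$$

Here "$\ge$" is data processing, and equality follows by rescaling $P$ on each cell of $\psi$. Now let $\eta\to0$. $\square$

**Proof of Lemma 1** If $Q_1+Q_2=2Q$, the chain rule gives

$$D(Q\|P)+\tfrac12D(Q_1\|Q)+\tfrac12D(Q_2\|Q)=\tfrac12D(Q_1\|P)+\tfrac12D(Q_2\|P).$$

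Therefore

$$\Lambda\mathsf Hg(P)=\inf_{Q_1,Q_2}\big\{g(Q_1)+\tfrac12D(Q_1\|P)+\tfrac12D(Q_2\|P)\big\}=\tfrac12\Lambda(2g)(P),$$

since $Q_2=P$ is optimal.

For the second equality in (9), it suffices to prove

$$\inf_{P'}\big\{D(Q\|P')+\tfrac12D_2(P'\|P)\big\}=\tfrac12D(Q\|P).\tag{13}$$

When the expression in braces is finite, (F2) gives

$$D(Q\|P)=D(Q\|P')+E_Q\log\frac{dP'}{dP}\le2D(Q\|P')+D_2(P'\|P).$$

Conversely, suppose $D(Q\|P)<\infty$. Put $f=dQ/dP$, $z=E_P\sqrt f$ and $dP'=z^{-1}\sqrt f\,dP$. Then $D(Q\|P')=\frac12D(Q\|P)+\log z$ and $D_2(P'\|P)=-2\log z$. This $P'$ attains (13).

Taking $Q_1=Q_2=Q$ in (8) shows $\mathsf Hg\le g$, and nonnegativity is clear.

Finally, let $g$ be $c$-Lipschitz. Given $Q$ and $Q'$, let $M$ be the Markov kernel of an optimal coupling, so that $QM=Q'$. If $Q_1+Q_2=2Q$, then $Q_1M+Q_2M=2Q'$ and $D(Q_iM\|Q')\le D(Q_i\|Q)$. Since $Q_1\le2Q$, we also have $d_W(Q_1,Q_1M)\le2d_W(Q,Q')$. Thus $\mathsf Hg(Q')\le\mathsf Hg(Q)+2c\,d_W(Q,Q')$. Exchanging $Q$ and $Q'$ finishes the proof. $\square$

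**Proof of Theorem 1** (a) Fix $P\in\mathcal M_+$ and a chain of finite cost in (6). For $0<t<1$, put $P_i^t=(1-t)P_i+tP$. These laws have full support, and $P_N^t=P$. By (F1) and (F3),

$$D_2(P_{i-1}^t\|P_i^t)\le D_2(P_{i-1}\|P_i),\qquad I(P_0^t)\le I(P_0)-\log(1-t).$$

Apply (5) at each step of the new chain and use $J_W(P_0^t)\le I(P_0^t)$. This bounds $J_W(P)$ by the cost of the original chain minus $\log(1-t)$. Let $t\to0$ and take the infimum over chains.

(b) For $j\ge1$, put $\delta_j=j\delta/(j+1)$ and

$$h_j=j\,d_W(\cdot,\mathcal B),\qquad g_j=\inf_{N\ge0}\{N\delta_j/2+\mathsf H^Nh_j\}.$$

Terms with $N\delta_j/2>\max h_j$ do not affect the infimum. By Lemma 1, $g_j$ is therefore a minimum of finitely many Lipschitz functions. It is nonnegative and vanishes on $\mathcal B$.

Both $\Lambda$ and $\Gamma$ commute with infima and with the addition of constants. Using (9),

$$v_j:=\Lambda g_j=\inf_{N\ge0}\{N\delta_j/2+\Gamma^N\Lambda h_j\},$$

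and

$$\Lambda(2g_j)=2\Gamma v_j=2\inf_{N\ge0}\{N\delta_j/2+\Gamma^{N+1}\Lambda h_j\}\ge2v_j-\delta_j.\tag{14}$$

We claim that $v_j(P)\to V_\delta(P)$ for every $P$. The sequence is nondecreasing. It is at most $V_\delta(P)$, because $\Lambda h_j\le I$ and $\delta_j\le\delta$. So we may suppose that its limit $v$ is finite. Choose a length $N_j$, a law $Q_j$ and a chain $P_{0,j},\dots,P_{N_j,j}=P$ such that

$$j\,d_W(Q_j,\mathcal B)+D(Q_j\|P_{0,j})+\frac12\sum_{i=1}^{N_j}\big[\delta_j+D_2(P_{i-1,j}\|P_{i,j})\big]\le v+\frac1j.$$

The lengths are bounded, since $\delta_j\ge\delta/2$. Along a subsequence they are constant and all the laws converge. The limit of $Q_j$ lies in $\mathcal B$. By (F1), the limiting chain has cost at most $v$ in (6). This proves the claim.

Put $\eta_j=(\delta-\delta_j)/3$. Choose $m_1<m_2<\cdots$ so that, for $m\ge m_j$, the errors in Lemma A.1 for $g_j$ and $2g_j$ are at most $\eta_j$. Set $K_m=1$ for $m<m_1$, and $K_m=e^{-mg_j}$ for $m_j\le m<m_{j+1}$. Constant kernels are $1$-stable. In the other cases, (14) gives, for every $P$,

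$$\frac1m\log\rho_{K_m}(P)\le2v_j(P)-\Lambda(2g_j)(P)+3\eta_j\le\delta.$$

Finally, $-\frac1m\log E_PK_m(T_m)$ is within $\eta_j$ of $v_j(P)$, so it tends to $V_\delta(P)$. $\square$

**Proof of Proposition 1** (a) For $g\ge0$, (9) gives $\Gamma\Lambda g=\frac12\Lambda(2g)\ge\frac12\Lambda g$. Since $\Gamma^NI=\Lambda\mathsf H^N\iota$, induction yields $\Gamma^NI\ge2^{-N}I$. Thus $V_\delta\ge U_\delta$. As $2\iota=\iota$, we also have $\Gamma I=I/2$, so

$$V_\delta\le\min\{I,(\delta+I)/2\}.$$

If $I>\delta$, this gives $V_\delta<I$. If $I\le\delta$, then $N\delta/2+2^{-N}I\ge(N/2+2^{-N})I\ge I$ for every integer $N\ge0$. In that case $U_\delta=V_\delta=I$.

(b) For any $N\ge0$, put $y=2^{1-N}I/\delta$. Then

$$N\delta/2+2^{-N}I=\frac\delta2\Big[\log_2\frac{2I}\delta+y-\log_2y\Big].$$

The lower bound follows from $y\ge\log_2y$.

For the upper bound we show that, for every $N\ge0$,

$$\Gamma^NI(P)\le2^{-N}I(P)+1+\log(N+1).$$

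This is trivial for $N=0$. For $N\ge1$, let $P^*\in\mathcal B$ attain $I(P)$, and put $f=dP^*/dP$ and $\eta=1/N$. Define $u_0=1$ and $u_i=f^{1-2^{-i}}$ for $i\ge1$. Then $u_{i+1}^2=fu_i$, and $E_Pu_i\le1$ by Jensen's inequality.

Let $A_i$ be the law with density $(1+\eta u_i)/z_i$ with respect to $P$. The normalizing constants satisfy $1\le z_i\le1+\eta$, and $A_0=P$. Cauchy–Schwarz gives $(1+\eta u_{i+1})^2\le(1+\eta f)(1+\eta u_i)$. Hence

$$D_2(A_{i+1}\|A_i)\le\log\frac{(1+\eta)z_i}{z_{i+1}^2}\le2\log(1+\eta)\le\frac2N.$$

Moreover,

$$I(A_N)\le D(P^*\|A_N)\le E_{P^*}\log\frac{(1+\eta)f}{\eta u_N}=2^{-N}I(P)+\log(N+1).$$

The chain $A_N,\dots,A_0$ proves the bound on $\Gamma^NI(P)$. Taking $N=\lceil\log_2I(P)\rceil$ gives (11). $\square$

**Proof of Theorem 2** Write $\ell=\log\rho_m$ and $k=|\mathcal X|$. We may assume $k\ge2$. Square roots and squares of vectors are taken coordinatewise.

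(a) Let $Q\in\mathcal M_+$ satisfy $\phi(Q)<\epsilon$. Such laws are dense in $\mathcal B$, and $\mathcal L_{W_m}(Q)\ge\mathcal L_m^R(Q)\to1$. It suffices to prove the bound with $d=d_F(Q,P)$ on the right. The case $d=0$ is immediate.

Let $x(t)$, $0\le t\le1$, be the great circle arc from $\sqrt Q$ to $\sqrt P$, traversed at constant speed $d/2$. Its coordinates are bounded away from zero. Put $x_i=x(i/N)$ and $P_i=x_i^2$. For a constant $C$ depending only on $P$ and $Q$,

$$e^{D_2(P_{i-1}\|P_i)}-1=\sum_r\big(x_{i-1}(r)-x_i(r)\big)^2\Big(1+\frac{x_{i-1}(r)}{x_i(r)}\Big)^2\le\frac{d^2}{N^2}\Big(1+\frac CN\Big).$$

Applying (4) $N$ times gives

$$-\log\mathcal L_{W_m}(P)\le o(1)+\frac{N\ell}2+\frac{md^2}{2N}\Big(1+\frac CN\Big).$$

Choose $N=\lceil d\sqrt{m/\ell}\,\rceil$, which tends to infinity. The right side becomes $(1+o(1))\,d\sqrt{m\ell}$.

(b) Fix $0<\eta<1$. We first construct a smooth approximation to $d_F(\mathcal B,\cdot)$.

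Let $Q^t$ be the mixture of $Q$ with the uniform law, with weight $t$ on the latter. Since $\sum_r\sqrt{Q(r)Q^t(r)}\ge\sqrt{1-t}$, we can fix $t>0$ with $d_F(Q,Q^t)\le\eta$ for all $Q$. On the unit sphere of $\mathbb R^k$, with its geodesic distance, consider the function

$$x\mapsto\big(2\,\mathrm{dist}(x,\sqrt{\mathcal B})-2\eta\big)_+ .$$

Average it over rotations, using a smooth probability density supported on rotations that move each point by at most $\eta/2$. The result $F$ is smooth, nonnegative and $2$-Lipschitz. Extend $F$ to be homogeneous of degree zero, and set $f(Q)=F(\sqrt{Q^t})$. Then $f$ is smooth on a neighborhood of the closed simplex, and

$$\big(d_F(\mathcal B,Q)-4\eta\big)_+\le f(Q)\le d_F(\mathcal B,Q).$$

For $P\in\mathcal M$, put $h=\nabla f(P)$, and let $\sigma^2(P)$ be the variance of $h(Y_1)$ under $P$. Then

$$\sigma^2(P)\le\sum_rP(r)h(r)^2=\sum_r\frac{(1-t)^2P(r)}{4P^t(r)}\,\big(\partial_rF(\sqrt{P^t})\big)^2\le1.$$

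Next we claim that, if $\lambda\to\infty$ and $\lambda/m\to0$, then uniformly in $P$,

$$\log E_Pe^{-\lambda f(T_m)}=-\lambda f(P)+\frac{\lambda^2}{2m}\big(\sigma^2(P)+o(1)\big).$$

Write $f(T)=f(P)+h\cdot(T-P)+R(T)$, where $|R(T)|\le C\|T-P\|_\infty^2$ and $C$ depends only on $f$. Let $\tilde P$ be proportional to $Pe^{-\lambda h/m}$, so that $\|\tilde P-P\|_\infty=O(\lambda/m)$. A change of measure gives

$$\log E_Pe^{-\lambda f(T_m)}=-\lambda f(P)+m\log E_Pe^{-(\lambda/m)(h(Y_1)-h\cdot P)}+\log E_{\tilde P}e^{-\lambda R(T_m)}.$$

The middle term is $\lambda^2\sigma^2(P)/(2m)+O(\lambda^3/m^2)$. For the last term, put $Z=m\|T_m-\tilde P\|_\infty^2$. Then

$$\lambda|R(T_m)|\le2C(\lambda/m)Z+O(\lambda^3/m^2).$$

Hoeffding's inequality gives $\Pr_{\tilde P}(Z>u)\le2ke^{-2u}$, so the last term is $O(\lambda/m+\lambda^3/m^2)$. All the errors are uniformly $o(\lambda^2/m)$, which proves the claim.

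Take $\lambda=(1-\eta)\sqrt{m\ell}$ and $K_m=e^{-\lambda f}$. Applying the claim to $\lambda$ and to $2\lambda$, we obtain for large $m$

$$\sup_P\log\rho_{K_m}(P)\le(1+o(1))\,\lambda^2/m\le\ell.$$

Also, $-\log\mathcal L_{K_m}(P)/\sqrt{m\ell}\to(1-\eta)f(P)$ uniformly, because $\ell=o(\sqrt{m\ell})$. Let $\eta$ decrease to zero slowly enough with $m$, and use $K_m=1$ for the initial values of $m$, as in the proof of Theorem 1. $\square$

**Proof of Theorem 3** On a finite alphabet, let $g:\mathcal M\to[0,\infty]$ be lower semicontinuous. By compactness and (F1), the infimum in (7) is attained and $\Lambda g$ is lower semicontinuous. It is also upper semicontinuous, being an infimum of continuous functions of $P$ with values in $[0,\infty]$. Hence $I$, $\Lambda I$ and $\Lambda(2I)$ are continuous maps from $\mathcal M$ to $[0,\infty]$.

For $P\in\mathcal M_+$ and $s\in\{1,2\}$, this continuity, (F4) and the density of types give

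$$-\frac1m\log E_Pe^{-smI(T_m)}\to\Lambda(sI)(P).$$

This proves (12). Below we write $J=\Lambda I$ on all of $\mathcal M$, and $\Delta=2J-\Lambda(2I)$ wherever $J$ is finite.

(a) We prove the inequality for every $P\in\mathcal M$ with $I(P)<\infty$. Let $P^*\in\mathcal B$ attain $I(P)$. Put $t=1/e$ and $Q=(1-t)P^*+tP$. Then $J(P)\le D(P^*\|Q)+D(Q\|P)$. With $\kappa$ as in Example 1 and $y=(1-t)x+t$, define

$$u(x)=(1-t)\kappa(x,1)-\kappa(x,y)-\kappa(y,1)\qquad(x\ge0).$$

We have

$$(1-t)I(P)-D(P^*\|Q)-D(Q\|P)=\sum_{r:P(r)>0}P(r)\,u\big(P^*(r)/P(r)\big),$$

so it suffices to show $u\ge0$. Direct calculation gives

$$u(1)=u'(1)=0,\qquad u(0)=-t-t\log t=0,\qquad x\,u''(x)=\frac ty\Big(1-t-\frac ty\Big).$$

The ratio $t/y$ decreases from $1$ to $0$, and equals $t<1-t$ at $x=1$. Thus, for some $x_0\in(0,1)$, the function $u$ is concave on $[0,x_0]$ and convex on $[x_0,\infty)$. On the second interval it lies above its tangent at $1$, so it is nonnegative. On the first it is concave with nonnegative endpoint values. This proves the inequality. Sharpness was shown in Example 1.

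(b) Let $Q_2$ minimize $2I(Q)+D(Q\|P)$. Evaluating (7) at $(Q_2+P)/2$, and using (F3) and convexity, gives

$$J(P)\le I(Q_2)+\log2+\tfrac12D(Q_2\|P)=\tfrac12\Lambda(2I)(P)+\log2.$$

Hence $\Delta(P)\le\log4$. Evaluating (7) at $sP^*+(1-s)P$ gives $J(P)\le\log(1/s)+sI(P)$ for $0<s\le1$. Take $s=1/I(P)$.

(c) We first show that, for $P\in\mathcal M$ with $J(P)<\infty$,

$$\Delta(P)\ge0,\qquad\text{and}\qquad\Delta(P)=0\ \Longrightarrow\ I(P)=0.\tag{15}$$

Let $Q_1$ attain $J(P)$. Then $\Lambda(2I)(P)\le2I(Q_1)+D(Q_1\|P)$, so $\Delta(P)\ge D(Q_1\|P)$. If $\Delta(P)=0$, then $Q_1=P$ and $I(P)=J(P)<\infty$. The inequality proved in (a) then forces $I(P)=0$.

Now let $P\in\mathcal M_+$, and let $Q_2$ be as in (b). This minimizer has full support. Otherwise, replacing it by $(1-s)Q_2+sP$ would lower $D(\cdot\|P)$ by an amount of order $s\log(1/s)$, while raising $I$ by at most $-\log(1-s)$.

The law $P'\propto\sqrt{Q_2P}$ therefore has full support, and it attains (13) for $Q=Q_2$. Consequently,

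$$\begin{aligned}J(P)&=\tfrac12\Delta(P)+I(Q_2)+D(Q_2\|P')+\tfrac12D_2(P'\|P)\\&\ge J(P')+\tfrac12\Delta(P)+\tfrac12D_2(P'\|P).\end{aligned}\tag{16}$$

Together with (5) and $\Delta_W\le\Delta$, this gives $J_W(P)-J(P)\le J_W(P')-J(P')$.

Iterate the step $P\mapsto P'$ to obtain laws $P^{(0)}=P,P^{(1)},\dots$ in $\mathcal M_+$. Since $J_W\le I$ and $J\ge0$,

$$J_W(P)-J(P)\le I(P^{(i)})\qquad\text{for all }i.$$

By (16), $J(P^{(i)})\le J(P)$ and $\sum_i\Delta(P^{(i)})\le2J(P)$. Choose a convergent subsequence, with limit $P^{(\infty)}$. Continuity gives $J(P^{(\infty)})<\infty$ and $\Delta(P^{(\infty)})=0$. By (15), $I(P^{(i)})\to I(P^{(\infty)})=0$ along this subsequence. Therefore $J_W(P)\le J(P)$. $\square$

**Proof of Proposition 2** The weight is positive, and it equals $1$ when $T_m\in\mathcal B$. Fix $P\in\mathcal M_+$ and an integer $N_0$ with $N_0\delta/2>I(P)$. For $s\in\{1,2\}$, $m\ge2^{N_0}$ and $N\le N_0$, put

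$$a_N=e^{-smN\delta/2}\,\mathcal L^R_{\lfloor m2^{-N}\rfloor}(P).$$

If the prefix at level $N$ is accepted, then $W\ge e^{-mN\delta/2}$. If no prefix up to level $N_0$ is accepted, then $W\le e^{-mN_0\delta/2}$. Hence

$$\max_{N\le N_0}a_N\le E_PW^s\le\sum_{N\le N_0}a_N+e^{-smN_0\delta/2}.$$

By (1) and the choice of $N_0$,

$$-\frac1m\log E_PW^s\to\min_{N\ge0}\{sN\delta/2+2^{-N}I(P)\}.$$

For $s=1$ the limit is $U_\delta(P)$. For $s=2$ it is

$$2\min_{N\ge0}\{(N+1)\delta/2+2^{-(N+1)}I(P)\}-\delta\ \ge\ 2U_\delta(P)-\delta.$$

Thus $\Delta_W(P)\le\delta$. $\square$
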